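# The approximate strong subdifferential sum rule beyond lattices: symmetric cones and matrix convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sum rule for approximate strong subdifferentials is usually proved for mappings into an order complete lattice. We ask what remains of it for an arbitrary closed, pointed, solid convex cone $K$ in a finite-dimensional space. Let $\varphi$ be a nonaffine convex function on an open interval. We prove that the rule holds for all pairs $\varphi(\cdot)a$, $\varphi(\cdot)b$ with $a,b\in K$ if and only if $K$ is a symmetric cone and $\varphi$ is matrix convex of order $r$, the largest rank of an irreducible factor of $K$. Symmetry of $K$ remains necessary for continuous nonaffine convex $\varphi$ on an open convex subset of any locally convex space. For symmetric cones, we identify the locally bounded, affinely minorized, $K$-convex set-valued mappings of one real variable that obey the rule with a nondegenerate parabola. Under interiority conditions we prove sum, composition and multiplier rules for them, the inner function or constraint being scalar and matrix convex of order $r$.

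**Keywords.** Approximate strong subdifferential, Convex set-valued mappings, Symmetric cones, Matrix convex functions, Optimality conditions.

## 1 Introduction

Approximate subdifferentials carry global information about a convex mapping, and their calculus rests on the formula

$$\partial^s_\varepsilon(G_1+G_2)(\bar x,\bar u+\bar v)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\in K\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\partial^s_{\varepsilon_1}G_1(\bar x,\bar u)+\partial^s_{\varepsilon_2}G_2(\bar x,\bar v),\qquad\forall\varepsilon\in K. \tag{1.1}$$

For single-valued convex operators into order complete spaces, it goes back to Kutateladze [3] and Théra [2]. Recently, Echchaabaoui and Laghdir [1] obtained it for convex set-valued mappings into an order complete lattice, under a connectedness condition.

The lattice hypothesis excludes the Lorentz cones and the semidefinite cones. As with the Hahn–Banach theorem [4], it cannot be dropped if all convex mappings are to be covered. Indeed, for the pair $|x|a$, $|x|b$ and $\varepsilon=0$, formula (1.1) at the origin is the Riesz decomposition property.

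This obstruction comes from a kink. The examples of [1] are built from three scalar functions, namely $|x|$, $-\sqrt x$ and $x^2$. For the last two, the case $\varepsilon=0$ holds at interior points for every cone, while the full formula is a real restriction. This suggests a question.

*Given a scalar convex function $\varphi$, for which cones $K$ does (1.1) hold for all pairs $\varphi a$, $\varphi b$ with $a,b\in K$?*

We answer it for closed, pointed, solid cones in finite dimension and nonaffine $\varphi$ on an open interval (Theorem 3.3). The rule holds exactly when

$$K\text{ is symmetric and }\varphi\text{ is matrix convex of order }r(K), \tag{1.2}$$

where $r(K)$ is the largest rank of an irreducible factor of $K$. Lattices are the case $r(K)=1$. Thus $|x|$ characterizes lattice cones, whereas each of $-\sqrt x$ and $x^2$ characterizes symmetric cones. The main step is the necessity of symmetry. It assumes no homogeneity of $K$ and no differentiability of $\varphi$, and it holds in any number of variables. For symmetric cones and one real variable, we then describe the largest class of locally bounded, affinely minorized convex set-valued mappings that contains a nondegenerate parabola and obeys (1.1) (Theorems 3.2 and 3.4).

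Exact subgradients without a lattice order were studied by Zowe [5]. Symmetric cones have been characterized by the existence of gauge-reversing bijections [7, 8]; we know of no earlier characterization by subdifferential calculus. Our algebraic Lemma 3.1 is in the spirit of the theory of quadratic vector fields on tube domains [9]. For sufficiency we use Kraus's criterion [10], as strengthened by Heinävaara [11]. Lemma 3.2 is a dual form of an operator Jensen inequality (compare [14]). Its use of Peirce components follows Korányi's treatment of monotone functions [12]; for convex functions on Jordan algebras, see [13].

Section 2 collects the preliminary material. Section 3 treats addition and composition. Section 4 derives approximate optimality conditions.

## 2 Preliminaries

Throughout, $X$ is a real Hausdorff locally convex space and $Y$ is a finite-dimensional Euclidean space. The cone $K\subset Y$ is closed, convex and pointed, with nonempty interior. Its dual cone is $K^*$, and $y\le z$ means $z-y\in K$. A single-valued mapping on $D\subset X$ is regarded as set-valued, with empty values outside $D$.

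**Definition 2.1.** [1] A mapping $G:X\rightrightarrows Y$ is *$K$-convex* if the graph of $G+K$ is convex. For $(\bar x,\bar y)\in\operatorname{gr}G$ and $\varepsilon\in K$,

$$\partial^s_\varepsilon G(\bar x,\bar y):=\{T\in L(X,Y):\ T(x-\bar x)\le y-\bar y+\varepsilon,\ \ \forall(x,y)\in\operatorname{gr}G\}.$$

Let $M(G)$ be the set of continuous affine mappings $\ell:X\to Y$ with $\ell(x)\le y$ for all $(x,y)\in\operatorname{gr}G$.

**Lemma 2.1.** *(i) Let $\bar u\in G_1(\bar x)$ and $\bar v\in G_2(\bar x)$. Then (1.1) holds if and only if*

$$M(G_1+G_2)=M(G_1)+M(G_2). \tag{2.1}$$

*(ii) If $X=\mathbb R$ and the domains share two points, then $M(G_1)+M(G_2)$ is closed.*

*(iii) If $G$ is $K$-convex and $\operatorname{int}\operatorname{dom}G\ne\emptyset$, membership in $M(G)$ need only be checked over this interior.*

*Proof.* (i) We have $T\in\partial^s_\varepsilon G(\bar x,\bar y)$ exactly when $\bar y-\varepsilon+T(\cdot-\bar x)\in M(G)$. Every $\ell\in M(G)$ has this form, with $\varepsilon=\bar y-\ell(\bar x)\in K$.

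(ii) Suppose that $\ell_1^n+\ell_2^n$ converges, with $\ell_i^n\in M(G_i)$. For $y_i\in G_i(x)$, the two vectors $y_i-\ell_i^n(x)\in K$ have bounded sum, so both are bounded. Using two values of $x$, we can extract convergent subsequences of $\ell_1^n$ and $\ell_2^n$.

(iii) Let $(x,y),(x_0,y_0)\in\operatorname{gr}G$ with $x_0$ interior. Then $\ell((1-t)x+tx_0)\le(1-t)y+ty_0$ for $0<t\le1$. Let $t\to0$. □

In particular, (1.1) does not depend on the base point. When (2.1) holds, we say that the pair *obeys the sum rule*.

**Definition 2.2.** A *profile* is a convex function $\varphi:D\to\mathbb R$ on a convex set $D\subset X$ with nonempty interior, which is continuous and not affine on $\operatorname{int}D$.

For $a\in K$, the mapping $\varphi a$ is $K$-convex and continuous on $\operatorname{int}D$. The connectedness condition of [1] is therefore satisfied by every pair $\varphi a,\varphi b$.

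The cone $K$ is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on its interior. By the Koecher–Vinberg theorem, $K$ is then the cone of squares of a Euclidean Jordan algebra on $Y$. We denote its unit by $e$ and its rank by $m$, and use the trace inner product, so that $K^*=K$. Let $r(K)$ be the largest rank of a simple ideal. Lattice cones are the symmetric cones with $r(K)=1$. We use the following facts from [6].

**(J1)** Every $\lambda\in Y$ can be written $\sum_{i=1}^m t_ic_i$ in a Jordan frame $(c_i)$, which is an orthonormal system with sum $e$. It lies in $K$ (resp. $\operatorname{int}K$) exactly when all $t_i\ge0$ (resp. $t_i>0$). One sets $f(\lambda)=\sum f(t_i)c_i$.

**(J2)** A Jordan frame gives an orthogonal Peirce decomposition $y=\sum_{i\le j}y_{ij}$, with $y_{ii}=\langle c_i,y\rangle c_i$. The operator

$$P\Big(\sum t_ic_i\Big)y=\sum_{i\le j}t_it_j\,y_{ij}$$

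maps $K$ into $K$, and is an automorphism of $K$ if all $t_i\neq0$. If $y\in K$ and $\langle c_i,y\rangle=0$, all components of $y$ carrying the index $i$ vanish.

**(J3)** A simple algebra of rank $s$ contains a unital copy of the algebra of real symmetric $s\times s$ matrices. This is immediate from the classification.

A function $f$ on an open interval $I$ is *matrix convex of order $s$* if $A\mapsto f(A)$ is convex, for the semidefinite order, on Hermitian $s\times s$ matrices with spectrum in $I$. We write $[x,y,z]_f$ for the second divided difference.

**Theorem 2.1.** [10], [11, Theorem 5.3] *For $s\ge2$, the following are equivalent.*

*(a) $f$ is matrix convex of order $s$.*

*(b) $f\in C^2(I)$, and $([x_i,x_j,x]_f)_{i,j=1}^s$ is positive semidefinite for all $x_1,\dots,x_s\in I$ and $x\in\{x_1,\dots,x_s\}$.*

*(c) The same holds with arbitrary $x\in I$.*

*If $f\in C^{2s}(I)$, these are equivalent to positive semidefiniteness of $\big(f^{(i+j)}(x)/(i+j)!\big)_{i,j=1}^s$ for all $x\in I$.*

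**Remark 2.1.** Convexity on real symmetric $s\times s$ matrices already implies (a). By mollification we may take $f$ smooth. For $\Lambda=\operatorname{diag}(x_i)$ and real vectors $\eta,\xi$,

$$\frac{d^2}{dt^2}\Big|_{t=0}\langle f(\Lambda+t\eta\eta^T)\xi,\xi\rangle=2\sum_k\eta_k^2\sum_{i,j}[x_i,x_j,x_k]_f\,\eta_i\xi_i\,\eta_j\xi_j.$$

Keeping the products $\eta_i\xi_i$ fixed and letting all but one $\eta_k$ tend to zero gives (b).

## 3 Strong subdifferential calculus rules

### 3.1 Addition: necessary conditions

For a closed, pointed, solid convex cone $C$, let $\mathfrak g(C)$ be the Lie algebra of its linear automorphism group. By Schneider and Vidyasagar [15], $L\in\mathfrak g(C)$ if and only if

$$\langle Lc,a\rangle=0\quad\text{whenever } c\in C,\ a\in C^*,\ \langle c,a\rangle=0. \tag{3.1}$$

**Lemma 3.1.** *Let $B:Y\times Y\to Y$ be symmetric and bilinear. Suppose that $L_y:=B(y,\cdot)\in\mathfrak g(C)$ and $B(y,y)\in C\setminus\{0\}$ for all $y\ne0$. Then $C$ is symmetric.*

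*Proof.* On $\operatorname{int}C$ put $\chi(x)=\log\int_{C^*}\exp(-\langle x,a\rangle)\,da$. We recall three properties from [6, Section I.3]. The Hessian $g_x$ of $\chi$ is positive definite. The mapping $x\mapsto x^*:=-D\chi(x)$ is a bijection onto $\operatorname{int}C^*$. Finally, $\chi(Ux)=\chi(x)-\log|\det U|$ for automorphisms $U$. Differentiating this identity in $U$, and then in $x$, gives

$$x^*(Lx)=\operatorname{tr}L,\qquad g_x(z,Lx)=x^*(Lz),\qquad L\in\mathfrak g(C). \tag{3.2}$$

With $L=L_y$ we get $g_x(z,L_xy)=x^*(B(y,z))$. Hence $L_x$ is self-adjoint and positive definite for $g_x$. By continuity, $L_c$ has nonnegative real eigenvalues for all $c\in C$.

Put $\theta(y)=\operatorname{tr}L_y$ and $\delta=\min_{|y|=1}|B(y,y)|>0$. Let $c$ span an exposed ray of $C$. By (3.1), $B(c,c)$ lies on that ray. So $L_c$ has an eigenvalue at least $\delta|c|$, and $\theta(c)\ge\delta|c|$. By Straszewicz's theorem, this inequality extends to all of $C$. Thus $\theta=u^*$ for some $u\in\operatorname{int}C$.

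Let $N=L_u-\mathrm{Id}\in\mathfrak g(C)$. The first identity in (3.2) gives $\theta(L_yu)=\theta(y)$, that is, $\theta\circ N=0$. The second then gives $Nu=0$. So the automorphisms $\exp(tN)$ fix $u$ and preserve $g_u$, which makes $N$ skew-adjoint for $g_u$. It is also self-adjoint, and therefore $L_u=\mathrm{Id}$.

It follows that $[L_x,L_z]u=0$ for all $x,z\in Y$, and (3.2) yields $\theta\circ[L_x,L_z]=0$. This says that every $L_y$ is self-adjoint for the inner product $\tau(x,z):=\theta(B(x,z))$.

The group $\Gamma$ generated by the operators $\exp L_y$ therefore preserves both $C$ and its $\tau$-dual $C^\tau$. The operator $L_x$ is invertible for $x\in\operatorname{int}C$. It is also invertible for $x\in\operatorname{int}C^\tau$, since then $\tau(L_xy,y)=\tau(x,B(y,y))>0$ for $y\neq0$. As $L_x$ is the derivative at $0$ of $y\mapsto(\exp L_y)x$, all $\Gamma$-orbits in these two connected open sets are open. Each set is thus a single orbit. Both contain $u$, because $\tau(u,\cdot)=\theta$. Hence $C=C^\tau$ and $C$ is homogeneous. □

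**Theorem 3.1.** *Let $\varphi:D\to\mathbb R$ be a profile. Suppose that*

$$(H_1)\qquad \varphi a\text{ and }\varphi b\text{ obey the sum rule for all }a,b\in\operatorname{int}K.$$

*Then $K$ is symmetric, and $\varphi$ is matrix convex of order $r(K)$ on every open interval of a line that is contained in $\operatorname{int}D$.*

*Proof.* **Step 1: rescaling.** Choose a segment $x_0+[-1,1]\xi\subset\operatorname{int}D$ on which $\varphi$ is not affine. Subtract from $\varphi(x_0+t\xi)$ its chord and $\delta t^2$. For small $\delta>0$, the resulting function attains its minimum at an interior point.

Translate that point to the origin, and subtract from $\varphi$ a continuous affine function supporting it there. These operations preserve $(H_1)$. We now have $\varphi\ge0=\varphi(0)$ and, for some $\rho_0>0$ with $\pm\rho_0\xi\in\operatorname{int}D$,

$$w(\rho):=\max\{\varphi(\rho\xi),\varphi(-\rho\xi)\}\ge\delta\rho^2,\qquad0<\rho\le\rho_0.$$

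Let $\rho_j$ maximize $w(\rho)/\rho^3$ on $[\rho_0/j,\rho_0]$. Then $R_j:=\rho_0/\rho_j\to\infty$. The functions $\psi_j(t)=\varphi(\rho_jt\xi)/w(\rho_j)$ satisfy

$$0\le\psi_j(t)\le\max\{1,|t|^3\},\qquad|t|\le R_j.$$

After passing to a subsequence and possibly replacing $\xi$ by $-\xi$, we have $\psi_j(1)=1$ and $R_j\ge2$.

For $a\in\operatorname{int}K$, let $M_j(a)$ consist of the pairs $(u,v)$ such that $u+tv\equiv\ell(\rho_jt\xi)/w(\rho_j)$ for some $\ell\in M(\varphi a)$. By $(H_1)$, this set is additive and positively homogeneous in $a$. Its elements satisfy

$$u\pm Rv\le R^3a,\qquad1\le R\le R_j. \tag{3.3}$$

An affine function supporting $\varphi$ at $\rho_j\xi$ rescales to $1+s_j(t-1)$, where $1\le s_j\le7$. Since $\varphi\ge0$,

$$\big((1-s_j)b,\ s_jb\big)\in M_j(a)\quad\text{whenever }0\le b\le a. \tag{3.4}$$

In particular, $(0,0)\in M_j(a)$.

**Step 2: a limiting convex mapping.** Fix $\mu$ with $\langle\mu,k\rangle\ge|k|$ for all $k\in K$. Put

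$$\sigma_j(\lambda,a)=\sup\{\langle\mu,u\rangle+\langle\lambda,v\rangle:\ (u,v)\in M_j(a)\}.$$

Suppose that $R:=1+2|\lambda|\le R_j$. For $(u,v)\in M_j(a)$, let $k_\pm=R^3a-(u\pm Rv)\in K$. Then

$$\langle\mu,u\rangle+\langle\lambda,v\rangle=R^3\langle\mu,a\rangle-\tfrac12\sum_\pm\langle\mu\pm\lambda/R,k_\pm\rangle\le R^3\langle\mu,a\rangle-\tfrac14(|k_+|+|k_-|).$$

Hence $0\le\sigma_j(\lambda,a)\le R^3\langle\mu,a\rangle$. The supremum may be restricted to pairs giving a nonnegative value. Since $u=R^3a-(k_++k_-)/2$, those pairs satisfy

$$|u|\le3R^3\langle\mu,a\rangle. \tag{3.5}$$

The function $\sigma_j(\lambda,\cdot)$ is additive and positively homogeneous on $\operatorname{int}K$. So $\sigma_j(\lambda,a)=\langle S_j(\lambda),a\rangle$ for some $S_j(\lambda)\in Y$. On every ball, the convex functions $\sigma_j(\cdot,a)$ are uniformly bounded for large $j$. A subsequence of $(S_j)$ therefore converges locally uniformly to a mapping $S:Y\to Y$. It has at most cubic growth, and $\langle S,a\rangle$ is convex and nonnegative for every $a\in K$.

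**Step 3: symmetry of $K$.** Let $a\in K$ and $c\in K^*$ satisfy $\langle c,a\rangle=0$. Fix $\lambda\in Y$, $t\in\mathbb R$ and $a'\in\operatorname{int}K$. Pair (3.3), taken at $R_j$, with $c$ and use (3.5). For large $j$ this gives

$$\sigma_j(\lambda+tc,a')\ge\sigma_j(\lambda,a')-|t|\left(R_j^2\langle c,a'\rangle+\frac{3|c|(1+2|\lambda|)^3\langle\mu,a'\rangle}{R_j}\right).$$

Let first $a'\to a$ and then $j\to\infty$. As $\lambda$ and $t$ are arbitrary, we obtain

$$\langle S(\lambda+tc),a\rangle=\langle S(\lambda),a\rangle. \tag{3.6}$$

Next let $a\in\operatorname{int}K$ and $y\ne0$. Choose $0\le b\le a$ with $\langle y,b\rangle\ne0$. By (3.4),

$$\langle S(ty),a\rangle\ge t\langle y,b\rangle-6\langle\mu,b\rangle\quad\text{when }t\langle y,b\rangle>0.$$

Thus $t\mapsto\langle S(ty),a\rangle$ is nonnegative and unbounded, so it is not affine. Consequently the distribution $\partial_y^2\langle S,a\rangle$ is a nonzero positive measure.

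Convolve $S$ with a Gaussian, and let $B$ be the second derivative of the result at $0$. Then $\langle B(y,y),a\rangle>0$ for $y\ne0$ and $a\in\operatorname{int}K$. Hence $B(y,y)\in K^*\setminus\{0\}$. By (3.6) and (3.1), $B(y,\cdot)\in\mathfrak g(K^*)$. Lemma 3.1 shows that $K^*$ is symmetric, and so is $K$.

**Step 4: matrix convexity.** Give $Y$ its Jordan structure. Let $f(t)=\varphi(x_0+t\xi)$, $t\in J$, where now $x_0+J\xi$ is any open interval of a line in $\operatorname{int}D$. For $\lambda=\sum t_ic_i$ with all $t_i\in J$, put

$$s(\lambda,a)=\sup_{\ell\in M(\varphi a)}\sum_i\langle c_i,\ell(x_0+t_i\xi)\rangle.$$

The sum equals $\langle e,\ell(x_0)\rangle+\langle\lambda,\ell(x_0+\xi)-\ell(x_0)\rangle$, so $s(\cdot,a)$ is convex.

The difference $\langle f(\lambda),a\rangle-s(\lambda,a)$ is nonnegative, and by $(H_1)$ it is additive in $a\in\operatorname{int}K$. It vanishes at $a=e$: take $\ell=\sum l_ic_i$, where $l_i$ supports $\varphi$ at $x_0+t_i\xi$. Since $ne-a\in\operatorname{int}K$ for large $n$, it vanishes on all of $\operatorname{int}K$.

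Therefore $\lambda\mapsto f(\lambda)$ is $K$-convex. Restrict it to the subalgebra given by (J3) in an ideal of rank $r(K)$, keeping the other components fixed. Remark 2.1 completes the proof. □

### 3.2 Addition over a symmetric cone

From now on, except in Theorem 3.3 and its corollaries, $K$ is symmetric and $X=\mathbb R$. A *frame* is the image $(p_1,\dots,p_m)$ of a Jordan frame under an automorphism of $K$. For $\mu\in\operatorname{int}K$ and $\lambda\in Y$, the spectral decomposition of $P(\mu^{-1/2})\lambda$ gives a frame and real numbers $x_i$ with

$$\mu=\sum p_i,\qquad\lambda=\sum x_ip_i. \tag{3.7}$$

For $G:\mathbb R\rightrightarrows Y$, put $I_G=\operatorname{int}\operatorname{dom}G$ and $\gamma_G(x,p)=\inf_{y\in G(x)}\langle p,y\rangle$.

**Definition 3.1.** A $K$-convex mapping $G$ with $I_G\ne\emptyset$ is *frame-supported* if, for every frame and all $x_1,\dots,x_m\in I_G$, some $\ell\in M(G)$ satisfies

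$$\langle p_i,\ell(x_i)\rangle=\gamma_G(x_i,p_i),\qquad i=1,\dots,m. \tag{3.8}$$

For $K=\mathbb R^m_+$, this holds whenever $M(G)\ne\emptyset$, since one can choose a supporting line in each coordinate. In general, if $p_i=Uc_i$, applying the automorphism $U^*$ to $G$ and $\ell$ reduces (3.8) to the case of a Jordan frame.

**Lemma 3.2.** *Let $\varphi$ be convex on a nondegenerate interval and matrix convex of order $r(K)$ on its interior. Then $\varphi a$ is frame-supported for every $a\in K$.*

*Proof.* We may use a Jordan frame and treat each simple ideal separately. In rank one, take a supporting line. In higher rank, let $l_{ij}$ be the affine function interpolating $\varphi$ at $x_i,x_j$, or the tangent if these coincide. Put $\ell(x)=\sum_{i\le j}l_{ij}(x)a_{ij}$. Then (3.8) holds.

For interior $x$, the matrix with entries

$$\varphi(x)-l_{ij}(x)=(x-x_i)(x-x_j)[x_i,x_j,x]_\varphi$$

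is positive semidefinite by Theorem 2.1(c). It is thus a sum of matrices $(t_it_j)$, and (J2) gives $\varphi(x)a-\ell(x)\in K$. Lemma 2.1(iii) covers the endpoints. □

**Lemma 3.3.** *Let $G$ be $K$-convex with $I_G=(\alpha,\beta)\ne\emptyset$, and let $N\subset M(G)$ be closed and convex. Assume that*

*(i) $N$ is stable under addition of $-k$, $(\alpha-x)k$ and $(x-\beta)k$ for $k\in K$, infinite endpoints being omitted;*

*(ii) for every frame and all $x_i\in I_G$, some $\ell\in N$ satisfies (3.8).*

*Then $N=M(G)$.*

*Proof.* Identify $\ell(x)=u+xv$ with $(u,v)$. Suppose that $\ell_0\in M(G)\setminus N$. Some functional $\Lambda(\ell)=\langle\mu,u\rangle+\langle\lambda,v\rangle$ then satisfies $\Lambda(\ell_0)>\sup_N\Lambda$. By (i), the vectors $\mu$, $\lambda-\alpha\mu$ and $\beta\mu-\lambda$ lie in $K$, again omitting infinite endpoints.

Fix $x_0\in I_G$. The functional $\langle e,\ell(x_0)\rangle$ is bounded above on $N$. Adding a small positive multiple of it to $\Lambda$ preserves the strict inequality and moves these vectors into $\operatorname{int}K$. Then (3.7) holds with all $x_i\in I_G$. By (ii),

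$$\Lambda(\ell_0)=\sum\langle p_i,\ell_0(x_i)\rangle\le\sum\gamma_G(x_i,p_i)\le\sup_N\Lambda,$$

a contradiction. □

**Theorem 3.2.** *Let $K$ be symmetric and $G_1,G_2:\mathbb R\rightrightarrows Y$. Suppose that*

$$(H_2)\qquad G_1,G_2\text{ are frame-supported and }I_{G_1}\cap I_{G_2}\ne\emptyset.$$

*Then the pair obeys the sum rule, and $G_1+G_2$ is frame-supported.*

*Proof.* Apply Lemma 3.3 to $G=G_1+G_2$ and $N=M(G_1)+M(G_2)$, which is closed by Lemma 2.1. Condition (i) holds because each finite endpoint of $I_G$ is the corresponding endpoint of $I_{G_1}$ or $I_{G_2}$. Condition (ii) holds because $\gamma_G=\gamma_{G_1}+\gamma_{G_2}$. □

We can now answer the question of the introduction.

**Theorem 3.3.** *Let $K$ be any closed, pointed, solid convex cone in the finite-dimensional space $Y$. Let $\varphi$ be a profile on an interval $D\subset\mathbb R$. The following are equivalent.*

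*(a) $\varphi a$ and $\varphi b$ obey the sum rule for all $a,b\in K$.*

*(b) They obey it for all $a,b\in\operatorname{int}K$.*

*(c) $K$ is symmetric and $\varphi$ is matrix convex of order $r(K)$ on $\operatorname{int}D$.*

*Proof.* Clearly (a) implies (b). Theorem 3.1 shows that (b) implies (c). Lemma 3.2 and Theorem 3.2 show that (c) implies (a). □

**Example 3.1.** The theorem gives the following exact lists.

| Profile | Cones for which (a) holds |
|---|---|
| $\lvert x\rvert$, $x^4$ or $\exp x$ on $\mathbb R$ | lattice cones |
| $x^2+x^4$ on $(-1/4,1/4)$ | products of half-lines and Lorentz cones |
| $x^2$ on $\mathbb R$; $-\sqrt x$, $1/x$ or $x\log x$ on $(0,\infty)$ | symmetric cones |

The functions in the last row are operator convex. Those in the first row fail Theorem 2.1 for $s=2$. For $x^2+x^4$, the $2\times2$ matrix of derivatives in that theorem is positive semidefinite when $x^2\le1/10$, while the $3\times3$ matrix is not at $x=0$.

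For nonsymmetric cones, the failure is not confined to mappings with a common profile.

**Corollary 3.1.** *If $K$ is not symmetric, there are $a,b\in\operatorname{int}K$ with the following property. No pair of $K$-convex single-valued mappings on intervals around $0$, with $g_1(x)=x^2a+o(x^2)$ and $g_2(x)=x^2b+o(x^2)$, obeys the sum rule.*

*Proof.* By Theorem 3.3, it suffices to show that the rule for $g_1,g_2$ implies the rule for $x^2a,x^2b$. The pairs $g_i^\rho(x)=g_i(\rho x)/\rho^2$ obey the rule and converge locally uniformly to these parabolas as $\rho\to0$.

Let $d=a+b$, $\ell\in M(x^2d)$ and $\eta>0$. Choose $R$ with $R^2d-\ell(\pm R)+\ell(0)\in\operatorname{int}K$. For small $\rho$, the mapping $\Psi=g_1^\rho+g_2^\rho-\ell+\eta d$ is $K$-valued on $[-R,R]$ and satisfies $\Psi(\pm R)\ge\Psi(0)$. By convexity it is $K$-valued on its whole domain.

Hence $\ell-\eta d=\ell_1^\rho+\ell_2^\rho$ with $\ell_i^\rho\in M(g_i^\rho)$. The summands are bounded, as in Lemma 2.1(ii). Letting $\rho\to0$ along a subsequence, and then $\eta\to0$, gives $\ell\in M(x^2a)+M(x^2b)$. □

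Everywhere defined profiles can be classified in any number of variables.

**Corollary 3.2.** *Let $\varphi:X\to\mathbb R$ be a profile defined on the whole locally convex space $X$, and suppose that $K$ is not a lattice cone. All pairs $\varphi a,\varphi b$ with $a,b\in K$ obey the sum rule if and only if $K$ is symmetric and $\varphi=f^2+l$, with $f$ linear, $l$ affine, and both continuous.*

*Proof.* For sufficiency we may take $l=0$. An affine minorant of $f^2a$ is bounded above on $\ker f$, so it factors through $f$. Theorem 3.3 then applies.

Conversely, Theorem 3.1 shows that $K$ is symmetric, with $r(K)\ge2$, and that $\varphi$ is matrix convex of order two on every line. Such a function on $\mathbb R$ has degree at most two (compare [16]). Indeed, mollify it and add $t^2$, obtaining $\psi$. Theorem 2.1 gives $3\psi''\psi^{(4)}\ge4(\psi''')^2$. So $(\psi'')^{-1/3}$ is positive and concave on $\mathbb R$, hence constant.

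Thus $\varphi$ has degree at most two on every line. Up to an affine term, it is a continuous nonnegative quadratic form $q$. Suppose that $q$ is not the square of a linear form. Choose $q$-orthonormal vectors $\xi_1,\xi_2$, and put $x_i=q(x,\xi_i)$, using the associated bilinear form. Then $q(x)\ge x_1^2+x_2^2$.

In the matrix subalgebra of (J3), let $c_1=E_{11}$, $c_2=E_{22}$ and $w=E_{12}+E_{21}$. The mapping

$$\Pi(x)=(q(x)+1)(c_1+c_2)+2x_1(c_1-c_2)+2x_2w$$

is $K$-valued, since $q(x)+1\ge2\sqrt{x_1^2+x_2^2}$. The sum rule gives $\Pi=\Pi_1+\Pi_2$, where $\Pi_i$ is $K$-valued and $\Pi_i-qc_i$ is affine.

The function $\langle c_2,\Pi_1\rangle$ is affine and nonnegative, hence constant. It vanishes at $\xi_1$, because $\langle c_2,\Pi(\xi_1)\rangle=0$. Likewise $\langle c_1,\Pi_2\rangle\equiv0$, using $-\xi_1$. By (J2), both $\Pi_i$ are orthogonal to $w$. This contradicts $\langle w,\Pi(\xi_2)\rangle\ne0$. □

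For profiles on proper subsets of a space of dimension at least two, we prove only the necessary conditions of Theorem 3.1.

We return to set-valued mappings on $\mathbb R$. The next result shows that Definition 3.1 is forced by a single test.

**Theorem 3.4.** *Let $K$ be symmetric and $a\in\operatorname{int}K$. Let $G:\mathbb R\rightrightarrows Y$ satisfy*

$$(H_3)\qquad G\text{ is }K\text{-convex},\quad I_G\ne\emptyset,\quad M(G)\ne\emptyset,\quad G\text{ is locally bounded on }I_G.$$

*Then $G$ and $x^2a$ obey the sum rule if and only if $G$ is frame-supported.*

*Proof.* Sufficiency follows from Lemma 3.2 and Theorem 3.2. For necessity, an automorphism reduces us to a Jordan frame $(c_i)$, with $a$ replaced by another interior vector. Let $x_i\in I_G$, $\lambda=\sum x_ic_i$ and $\Lambda(\ell)=\sum\langle c_i,\ell(x_i)\rangle$. Choose $s<t$ in $I_G$ with all $x_i\in(s,t)$. Then

$$(t-s)\Lambda(\ell)=\langle te-\lambda,\ell(s)\rangle+\langle\lambda-se,\ell(t)\rangle. \tag{3.9}$$

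Both weights lie in $\operatorname{int}K$, and $\ell(s),\ell(t)$ are bounded above for $\ell\in M(G)$. So $\Lambda$ has compact superlevel sets on $M(G)$, and attains its maximum at some $\ell$.

Assume first that the $x_i$ are distinct. The mapping $\ell_0(x)=x^2a-P(xe-\lambda)a$ is affine. It belongs to $M(x^2a)$ and satisfies (3.8) for $x^2a$, so it maximizes $\Lambda$ there. By the sum rule, $\ell+\ell_0$ maximizes $\Lambda$ on $M(G+x^2a)$. Choosing $\delta>0$ with $a\ge\delta e$, we have

$$x^2a-\ell_0(x)\ge\delta\sum(x-x_i)^2c_i. \tag{3.10}$$

Suppose that $\ell$ fails (3.8), say for $i=1$. The function $\gamma_G(\cdot,c_1)$ is finite and convex, hence continuous on $I_G$. For small $\rho>0$, the vectors $y-\ell(x)$ with $|x-x_1|\le\rho$ and $y\in G(x)$ therefore lie in a compact set

$$E\subset\{k\in K:\langle c_1,k\rangle>0\}.$$

We may also require $|x_i-x_1|\ge2\rho$ for $i\ne1$.

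By (J2), the only elements of $K$ orthogonal to $e-c_1$ are multiples of $c_1$. So the compact set $E+\delta\rho^2(e-c_1)$ lies in $\operatorname{int}K$. All its elements dominate $\eta c_1$ for some $0<\eta\le\delta\rho^2$. Using (3.10) separately for $|x-x_1|\le\rho$ and $|x-x_1|\ge\rho$, we get

$$\ell+\ell_0+\eta c_1\in M(G+x^2a).$$

This contradicts maximality, so (3.8) holds.

For arbitrary $x_i$, approximate by distinct points. The corresponding minorants are bounded, by (3.9) and the continuity of $\gamma_G(\cdot,c_i)$. Any limit point satisfies (3.8). □

**Remark 3.1.** If $G$ is frame-supported, then $\inf G(x)$ exists for every $x\in I_G$, although $Y$ need not be a lattice. To see this, put $s(\mu)=\sup_{\ell\in M(G)}\langle\mu,\ell(x)\rangle$. For every frame and all $t_i>0$, we have $s(\sum t_ip_i)=\sum t_i\gamma_G(x,p_i)$. By (3.7), $s$ is additive on $\operatorname{int}K$, so $s=\langle\cdot,g\rangle$ there for some $g\in Y$. Hence $\gamma_G(x,p)=\langle p,g\rangle$ for every member $p$ of a frame. These vectors generate $K$, so $g=\inf G(x)$.

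**Example 3.2.** Let $m\ge2$ and $\Delta=\{k\in K:\langle e,k\rangle=1\}$. The constant mapping $\Delta$ is frame-supported, with $\ell=0$. For $a_1,a_2\in K$ and $b\in Y$, Theorem 3.2 shows that

$$G(x)=-\sqrt x\,a_1+x^2a_2+xb+\Delta,\qquad x\ge0,$$

is frame-supported. Its values have no least element, so it has no exact strong subgradient anywhere. Its approximate subdifferentials nevertheless obey Theorem 3.2.

### 3.3 Composition

Call $G:\mathbb R\rightrightarrows Y$ *nondecreasing* if $G(z_2)\subset G(z_1)+K$ whenever $z_1\le z_2$. We identify $L(\mathbb R,Y)$ with $Y$. The following is a counterpart of [1, Theorem 3.4] for a scalar inner function.

**Theorem 3.5.** *Let $K$ be symmetric, let $F,G:\mathbb R\rightrightarrows Y$, and let $h$ be a real convex function on an interval. Suppose that*

$$(H_4)\quad\begin{cases}F,G\text{ are frame-supported and }G\text{ is nondecreasing},\\ h\text{ is matrix convex of order }r(K)\text{ on }I_h,\\ h(x_0)\in I_G\text{ for some }x_0\in I_F\cap I_h.\end{cases}$$

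*Then, for $\bar u\in F(\bar x)$, $\bar z=h(\bar x)$, $\bar v\in G(\bar z)$ and $\varepsilon\in K$,*

$$\partial^s_\varepsilon(F+G\circ h)(\bar x,\bar u+\bar v)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\in K\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\ \bigcup_{A\in\partial^s_{\varepsilon_2}G(\bar z,\bar v)}\partial^s_{\varepsilon_1}(F+hA)(\bar x,\bar u+\bar zA).$$

*Proof.* Monotonicity gives $I_G=(-\infty,\zeta)$ for some $\zeta\le+\infty$. It also shows that every $\kappa\in M(G)$ is bounded above near $-\infty$, so its slope $A$ lies in $K$. The mapping $\Phi=F+G\circ h$ is $K$-convex. By convexity of $h$ and the choice of $x_0$,

$$I_\Phi=\{x\in I_F\cap I_h:\ h(x)<\zeta\}.$$

As in Lemma 2.1(i), the formula amounts to $M(\Phi)=N$, where

$$N=\bigcup_{\kappa\in M(G)}M(F+\kappa\circ h)\subset M(\Phi).$$

The set $N$ is convex, being the projection of a convex set of pairs $(\ell,\kappa)$. Suppose that $\ell_n\in N$ converges, with associated $\kappa_n$. Then $\kappa_n(h(x_0))$ is bounded below, while $\kappa_n(h(x_0)\pm\eta)$ is bounded above for small $\eta>0$. So $(\kappa_n)$ is bounded, and $N$ is closed. It remains to check the two conditions of Lemma 3.3.

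For (ii), choose $\kappa$ satisfying (3.8) for $G$ at the points $h(x_i)$. The mapping $F+\kappa\circ h$ is frame-supported by Lemma 3.2 and Theorem 3.2. A minorant satisfying (3.8) for it also satisfies (3.8) for $\Phi$.

Condition (i) is clear for constants and for endpoints shared with $I_F$ or $I_h$. Any other finite endpoint $\omega$ lies in $I_F\cap I_h$, and $h(\omega)=\zeta$. Take a supporting line $s(x-\omega)\le h(x)-\zeta$. Adding $(z-\zeta)k$ to $\kappa$, with $k\in K$, allows us to add $s(x-\omega)k$ to $\ell$. Since $s(x_0-\omega)<0$, the slope $s$ is nonzero and has the required sign. □

## 4 Application to a vector set optimization problem

Let $K$ be symmetric and $F:\mathbb R\rightrightarrows Y$. For an interval $S$ and a real convex function $h$ on an interval, consider

$$(\mathrm P_S)\quad\begin{cases}\operatorname{Min}F(x),\\ x\in S,\end{cases}\qquad\qquad(\mathrm R)\quad\begin{cases}\operatorname{Min}F(x),\\ h(x)\le0.\end{cases}$$

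A pair $(\bar x,\bar y)\in\operatorname{gr}F$ with $\bar x$ feasible is a *strong $\varepsilon$-minimizer* if $\bar y\le y+\varepsilon$ for all feasible $x$ and all $y\in F(x)$. The optimality conditions of [1, Section 4] have the following counterparts, which cover the Lorentz and semidefinite orders.

**Theorem 4.1.** *Let $F$ be frame-supported, let $(\bar x,\bar y)\in\operatorname{gr}F$ with $\bar x$ feasible, and let $\varepsilon\in K$.*

*(a) Suppose that $I_F\cap\operatorname{int}S\ne\emptyset$. Then $(\bar x,\bar y)$ is a strong $\varepsilon$-minimizer of $(\mathrm P_S)$ if and only if there are $\varepsilon_1,\varepsilon_2\in K$ with sum $\varepsilon$, and $T\in\partial^s_{\varepsilon_1}F(\bar x,\bar y)$, such that*

$$-T(x-\bar x)\le\varepsilon_2,\qquad\forall x\in S.$$

*(b) Suppose that $h$ is matrix convex of order $r(K)$ on $I_h$, and that $h(x_0)<0$ for some $x_0\in I_F\cap I_h$. Then $(\bar x,\bar y)$ is a strong $\varepsilon$-minimizer of $(\mathrm R)$ if and only if there are $\varepsilon_1,\varepsilon_2\in K$ with sum $\varepsilon$, and $A\in K$, such that*

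$$-\varepsilon_2\le h(\bar x)A,\qquad0\in\partial^s_{\varepsilon_1}(F+hA)(\bar x,\bar y+h(\bar x)A).$$

*Proof.* Let $R_S$ equal $\{0\}$ on $S$ and $\emptyset$ elsewhere. It is frame-supported, with $\ell=0$. Minimality in (a) means $0\in\partial^s_\varepsilon(F+R_S)(\bar x,\bar y)$, so Theorem 3.2 gives the result.

For (b), apply Theorem 3.5 with $G=R_{(-\infty,0]}$. For $\bar z\le0$, the definition gives $\partial^s_{\varepsilon_2}G(\bar z,0)=\{A\in K:-\varepsilon_2\le\bar zA\}$. □

**Tab. 1: Notation**

| Symbol | Meaning |
|---|---|
| $\partial^s_\varepsilon G(\bar x,\bar y)$ | Approximate strong subdifferential |
| $M(G)$ | Continuous affine minorants of $G$ |
| $I_G$ | Interior of the domain of $G$ |
| $\gamma_G(x,p)$ | Infimum of $\langle p,\cdot\rangle$ on $G(x)$ |
| $\mathfrak g(C)$ | Lie algebra of the automorphism group of $C$ |
| $e$, $m$, $r(K)$ | Jordan unit, rank, largest rank of a simple ideal |
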